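\documentclass[aps,pra,nofootinbib,onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{problem}[thm]{Problem}

\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\bigO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\prej}{p_{\mathrm{rej}}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Why is the rotation test robust? A short proof for bosonic Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Copies of a pure bosonic Gaussian state are left unchanged by certain interferometers, and measuring this symmetry is a natural test of Gaussianity. Girardi et al.\ proved that this rotation test is robust, with a sample complexity polynomial in the number of modes and the energy. Later works removed both dependences by combining spectral gap computations with a gradient flow. We give a short, elementary proof of the theorem in this stronger form: $\bigO(\eps^{-2}\log\frac1\delta)$ copies suffice. We deform the input into the vacuum by photon loss and take canonical purifications along the way. The violation of the symmetry grows by a factor of at most $\sqrt2$, so the intermediate value theorem extends a first-order estimate near the Gaussian states to all states. One argument covers the two-copy test, the three-copy test, and the fixed-angle variants whose robustness Girardi et al.\ conjectured.
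\end{abstract}

\maketitle

\section{Introduction}

In quantum property testing~\cite{MdW}, one receives copies of an unknown state and must decide whether it lies in a given family or far from it. If the tensor powers of the states in the family share a symmetry, one can simply measure that symmetry. The difficulty is to prove \emph{robustness}, meaning that a state which nearly has the symmetry is near the family. Product states~\cite{HM} and stabilizer states~\cite{GNW} are well-known cases where this holds independently of the system size.

For continuous-variable systems, the basic family is that of Gaussian states. Girardi, Witteveen, Mele, Bittel, Oliviero, Gross and Walter~\cite{GWM} studied the \emph{rotation test}, which measures whether three copies of a state are invariant under rotations between the copies. Their main theorem says that $\bigO(\max\{\eps^{-2},n^4E^4\}\log\frac1\delta)$ rounds detect, with probability $1-\delta$, a pure $n$-mode state that is $\eps$-far from Gaussian. Here $E$ bounds the root-mean-square energy per mode. Near the Gaussian states, their proof is a perturbative expansion. Elsewhere it expresses the second moment of the generator of rotations through symplectic eigenvalues, converts this into a fidelity bound, and controls the fourth moment by the energy. They conjectured that the dependence on $n$ and $E$ is unnecessary, even if only one fixed angle is tested.

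Testers with no dependence on $n$ or $E$ have since been obtained by Iyer et al.~\cite{IOP}, Yaghubi Rad et al.~\cite{YPH} and Bri\"et et al.~\cite{BCWW}. These works also treat fermions, as do West and Larocca~\cite{WL}. The three bosonic proofs share a plan. Representation theory gives a spectral gap for the accepting projector, symmetrized over additional copies. The gap bounds the gradient of the acceptance probability from below. The gradient flow is then shown to converge along a short path, and the exact characterization of Gaussian states identifies its limit. Nonzero means take further work: Refs.~\cite{IOP,YPH} analyze the three-copy projector, while Ref.~\cite{BCWW} passes to a four-copy test and also analyzes a test for coherent states.

This leads to the question we answer here: \emph{does robustness already follow from the perturbative estimate?} It does, by continuity.

\subsection{Summary of results}

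\textbf{Robustness:} We prove the main theorem of Ref.~\cite{GWM}, including its zero-mean and tolerant versions, with no dependence on $n$ or $E$. Apart from textbook facts about Gaussian states, the analysis consists of a first-order expansion, one Cauchy--Schwarz inequality and the intermediate value theorem. It needs no moment bounds, no spectral gap on additional copies, no differential equation and no prior characterization of the states that are accepted with certainty.

\medskip
\textbf{Fixed angles:} The argument uses a single rotation, which may be any nontrivial one. It therefore handles two and three copies together, and it also proves the conjecture of Ref.~\cite{GWM} for the fixed-angle tests. We know of no earlier global, mode-independent bound for those tests.

\medskip
Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:testing} states the results and explains the idea. Appendix~\ref{app:prelim} recalls the two facts about Gaussian states that we use. The complete proof is in Appendix~\ref{app:proof}.

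\section{Preliminaries}\label{sec:prelim}

A pure state of $n$ modes is a unit vector $\psi\in\cH_n=L^2(\RR^n)$. It is \emph{Gaussian} if $\psi(x)=e^{Q(x)}$ for a complex quadratic polynomial $Q$, and it then has mean zero exactly when $Q$ has no linear term. We write $\cG$ for the set of pure Gaussian states and $\cG_0$ for those of mean zero. The vacuum is $\gamma(x)=\pi^{-n/4}e^{-|x|^2/2}$. The trace distance from $\psi$ to $\cP\in\{\cG,\cG_0\}$ is
\[
 d_\cP(\psi)=\inf_{\phi\in\cP}\sqrt{1-|\ip\phi\psi|^2},
\]
which is a continuous function of $\psi$.

\begin{problem}\label{prob}
Fix $0\le\eps_A<\eps_B\le1$ and $0<\delta<1$. Given copies of a pure state $\psi$ with the promise that $(H_A)$ $d_\cP(\psi)\le\eps_A$ or $(H_B)$ $d_\cP(\psi)>\eps_B$, decide which is true with error probability at most $\delta$.
\end{problem}

A solution for $\eps_A=0$ and $\eps_B=\eps$ is an \emph{$\eps$-test}. The case $\eps_A>0$ is called \emph{tolerant}.

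\section{Testing pure Gaussian states}\label{sec:testing}

\subsection{Testing by symmetry}

Identify $\cH_n^{\ot k}$ with $L^2(\RR^{n\times k})$, one column for each copy. A matrix $o\in O(k)$ acts by the unitary
\[
 (U_of)(X)=f(Xo).
\]
As in Ref.~\cite{GWM}, we call $o$ \emph{stochastic} if it fixes $\one=(1,\dots,1)^\intercal$, and \emph{nontrivial} if some entry lies outside $\{0,\pm1\}$. Our central estimate is a quantitative form of the characterization of Gaussian states by rotation invariance~\cite[Theorem~2]{GWM}.

\begin{thm}[see Theorem~\ref{thm:stability}]\label{thm:stability-main}
Let $o\in O(k)$ be nontrivial. Put $\cP=\cG$ if $o$ is stochastic, and $\cP=\cG_0$ otherwise. There is a constant $c_o>0$, depending only on $o$, such that every pure state $\psi$ on any number of modes satisfies
\[
 \|U_o\psi^{\ot k}-\psi^{\ot k}\|\ \ge\ c_o\,d_\cP(\psi).
\]
\end{thm}

The matrices relevant to testing are the planar rotation by $\pi/4$ and the rotation by $\pi/3$ about $\one$:
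\begin{equation}\label{eq:matrices}
 o_2=\frac1{\sqrt2}\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad
 o_3=\frac13\begin{pmatrix}2&-1&2\\2&2&-1\\-1&2&2\end{pmatrix}.
\end{equation}

\begin{mdframed}
\noindent\textbf{Rotation tests.} Take $k=2$ for $\cP=\cG_0$ and $k=3$ for $\cP=\cG$. Let $K\subseteq O(k)$ be a group containing $o_k$, and consisting of stochastic matrices if $k=3$. One round measures the projector onto the vectors fixed by all $U_o$ with $o\in K$, and accepts on that outcome. We also count the Hadamard test for $U_{o_k}$ as a rotation test. It rejects with probability $\frac14\|U_{o_k}\psi^{\ot k}-\psi^{\ot k}\|^2$.
\end{mdframed}

Taking for $K$ the group $O(2)$, or all rotations about $\one$, gives Tests~1 and~4 of Ref.~\cite{GWM}, which are the subject of its main theorem. The cyclic groups generated by $o_2$ and $o_3$ give the fixed-angle Tests~2 and~5.

\begin{thm}[see Theorem~\ref{thm:testing}]\label{thm:testing-main}
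Every rotation test accepts the states in $\cP$ with certainty and rejects a pure state $\psi$ with probability $\Theta(d_\cP(\psi)^2)$, with universal constants. Hence $\bigO(\eps^{-2}\log\frac1\delta)$ rounds give an $\eps$-test, for any number of modes and with no energy assumption.
\end{thm}

\subsection{From nearby states to all states}

Write $\Delta(\psi)=\|U_o\psi^{\ot k}-\psi^{\ot k}\|$. A first-order expansion shows that $\Delta$ is at least a constant times $d_\cP$ as long as $d_\cP\le r$, for a radius $r$ that does not depend on the number of modes. This idea is due to Girardi et al.~\cite[Theorem~26]{GWM}, and we reprove the estimate for general $o$. It implies that the states at distance exactly $r$ form a barrier, which no continuous path with small $\Delta$ can cross. So it suffices to join the input to the vacuum by such a path. The length of the path does not matter.

The path comes from photon loss. Mix $\psi$ with the vacuum on a beam splitter of angle $t$. This does not change $\Delta$. Now discard the second output and replace it by the canonical purification of the first. By an inequality of Araki and Yamagami~\cite{AY}, whose short proof we include, this increases $\Delta$ by a factor of at most $\sqrt2$. As $t$ runs from $0$ to $\pi/2$, the resulting $2n$-mode state moves from $\psi\ot\bar\psi$ to the vacuum. If $\Delta(\psi)$ is small, then $\psi\ot\bar\psi$ must lie inside the barrier, and so $\psi$ is close to Gaussian.

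Passing from local to global stability along a continuous deformation is a known strategy for functional inequalities; see Christ~\cite{Christ} and Dolbeault et al.~\cite{DEFFL}. Our contribution is the observation that purified photon loss is such a deformation for the rotation test.

\section{Conclusion and future directions}

The robustness of the rotation tests follows from their behavior near the vacuum, because every nearly invariant state, once doubled, is connected to the vacuum through nearly invariant states. The price of the short proof is a poor constant. We obtain $\prej\ge d_\cP^2/2000$, whereas the spectral method gives the constant $1/8$ for the full two-copy test~\cite[Theorems~3.4 and~4.1]{BCWW}. It would be useful to find sharp constants for the fixed-angle tests, and to see which other families of states admit a similar deformation. The learning-based testers and the mixed-state lower bound of Ref.~\cite{GWM} are separate results, which we have not revisited.

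\begin{thebibliography}{99}
\bibitem{MdW} A.~Montanaro and R.~de Wolf, \emph{A survey of quantum property testing}, arXiv:1310.2035.
\bibitem{HM} A.~W. Harrow and A.~Montanaro, \emph{Testing product states, quantum Merlin-Arthur games and tensor optimization}, J. ACM \textbf{60}, 3 (2013).
\bibitem{GNW} D.~Gross, S.~Nezami, and M.~Walter, \emph{Schur--Weyl duality for the Clifford group with applications}, Commun. Math. Phys. \textbf{385}, 1325 (2021).
\bibitem{GWM} F.~Girardi, F.~Witteveen, F.~A. Mele, L.~Bittel, S.~F.~E. Oliviero, D.~Gross, and M.~Walter, \emph{Is it Gaussian? Testing bosonic quantum states}, arXiv:2510.07305 (2025).
\bibitem{IOP} V.~Iyer, B.~O'Gorman, O.~Parekh, K.~Thompson, and A.~Zhao, \emph{Optimal testing of fermionic and bosonic Gaussian states}, arXiv:2609.39113 (2026).
\bibitem{YPH} M.~Yaghubi Rad, R.~Puig, S.~Hassanandani, L.~Coffman, J.~Eisert, C.~Bravo-Prieto, and A.~A. Mele, \emph{Testing quantum Gaussianity with constant sample complexity}, arXiv:2609.40270 (2026).
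\bibitem{BCWW} J.~Bri\"et, D.~Castro-Silva, M.~Walter, and F.~Witteveen, \emph{Testing bosonic and fermionic Gaussian states with a constant number of copies}, arXiv:2610.06794 (2026).
\bibitem{WL} M.~West and M.~Larocca, \emph{Fermionic Gaussianity can be tested with mode-independent sample-complexity}, arXiv:2610.02050 (2026).
\bibitem{AY} H.~Araki and S.~Yamagami, \emph{An inequality for Hilbert--Schmidt norm}, Commun. Math. Phys. \textbf{81}, 89 (1981).
\bibitem{Christ} M.~Christ, \emph{A sharpened Riesz--Sobolev inequality}, arXiv:1706.02007 (2017).
\bibitem{DEFFL} J.~Dolbeault, M.~J. Esteban, A.~Figalli, R.~L. Frank, and M.~Loss, \emph{Sharp stability for Sobolev and log-Sobolev inequalities, with optimal dimensional dependence}, arXiv:2209.08651 (2022).
\bibitem{Serafini} A.~Serafini, \emph{Quantum Continuous Variables: A Primer of Theoretical Methods} (CRC Press, 2017).
\end{thebibliography}

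\appendix

\section{Preliminaries and notation}\label{app:prelim}

\subsection{Gaussian unitaries and Gaussian states}

We use two textbook facts~\cite{Serafini}.

\medskip\noindent
\textbf{(G1) Reduction to the vacuum.} Consider the following unitaries on $\cH_n$, all with real parameters:
\begin{enumerate}
\item[(a)] linear substitutions $f(x)\mapsto|\det L|^{1/2}f(Lx)$, and multiplication by $e^{i(x^\intercal Bx+b)}$;
\item[(b)] translations $f(x)\mapsto f(x+w)$, and multiplication by $e^{ip^\intercal x}$.
\end{enumerate}
Those in (a) preserve $\cG$ and $\cG_0$. Their $k$th tensor powers commute with every $U_o$, because $X\mapsto Xo$ commutes with $X\mapsto LX$ and preserves $\Tr[X^\intercal BX]$. Those in (b) preserve $\cG$. Their $k$th tensor powers commute with $U_o$ for stochastic $o$, because $X\mapsto Xo$ then commutes with $X\mapsto X+w\one^\intercal$ and preserves $p^\intercal X\one$.

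Any $\phi\in\cG$ is mapped to $\gamma$ by removing its phase, centering it and making a linear substitution. For $\phi\in\cG_0$ only (a) is needed. Since $U_o$ fixes $\gamma^{\ot k}$, it fixes $\phi^{\ot k}$ for all $\phi\in\cG_0$, and for all $\phi\in\cG$ if $o$ is stochastic.

\medskip\noindent
\textbf{(G2) Reduced states.} If $\sigma$ is a reduced state of a pure Gaussian state $\Gamma$, then the largest eigenvalue of $\sigma$ has a Gaussian eigenvector, which has mean zero if $\Gamma$ does. Indeed, by the Williamson normal form, $\sigma$ is obtained from a product of single-mode thermal states by a symplectic Gaussian unitary, followed by a displacement by the mean of $\sigma$. The leading eigenvector of a product of thermal states is the vacuum.

\subsection{The gap of a rotation}

Fix a nontrivial $o\in O(k)$. If $o$ is stochastic, let $\cP=\cG$ and $M=\{3,4,5,\dots\}$. Otherwise let $\cP=\cG_0$ and $M=\{1,3,4,5,\dots\}$. For pure states on any number of modes, we abbreviate
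\[
 d(\psi)=d_\cP(\psi),\qquad \Delta(\psi)=\|U_o\psi^{\ot k}-\psi^{\ot k}\|.
\]
All constants are expressed through
\begin{equation}\label{eq:gap}
 g=k-\sup_{m\in M}\sum_{i,j=1}^k (o_{ij})^m,\qquad r=\frac{\sqrt g}{4k}.
\end{equation}
We have $0<g\le k$. For $m\ge3$ the sum is at most $\sum|o_{ij}|^3<\sum|o_{ij}|^2=k$, since $o$ is nontrivial. For $m=1$ it is $\one^\intercal o\one$, which is less than $k$ unless $o$ is stochastic. For $m=4$ it is nonnegative.

\section{Testing by symmetry}\label{app:proof}

\subsection{States close to a Gaussian state}

\begin{lemma}[Local estimate]\label{lem:local}
If $d(\psi)\le r$, then $\Delta(\psi)\ge\sqrt g\,d(\psi)$.
\end{lemma}

\begin{proof}
Write $d=d(\psi)$, which we may assume positive, and $c=\sqrt{1-d^2}=\sup_{\phi\in\cP}|\ip\phi\psi|$. We first reduce to states of the form
\begin{equation}\label{eq:form}
 c\gamma+d\alpha,\qquad \alpha=\sum_{m\in M}\alpha_m,\qquad \|\alpha\|=1,
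\end{equation}
where $\alpha_m$ has exactly $m$ particles.

By (G1) there are states $\psi_l$ with $d(\psi_l)=d$, $\Delta(\psi_l)=\Delta(\psi)$ and $\ip\gamma{\psi_l}\to c$. Let $T$ be the finite-dimensional space spanned by the states with $m\notin M\cup\{0\}$ particles. Each $v\in T$ equals $q\gamma$ for a polynomial $q$ of degree at most two, with no linear term if $\cP=\cG_0$. For small $\tau>0$, the vector $e^{\tau q}\gamma=\gamma+\tau v+\bigO(\tau^2)$ is thus a multiple of a state in $\cP$. Its norm is $1+\bigO(\tau^2)$ because $v\perp\gamma$. Hence
\[
 \operatorname{Re}\ip{\gamma+\tau v}{\psi_l}\le c+\bigO(\tau^2)\qquad\text{uniformly in }l.
\]
Letting $l\to\infty$ and then $\tau\to0$ gives $\limsup_l\operatorname{Re}\ip v{\psi_l}\le0$. This holds for all $v\in T$, so the component of $\psi_l$ in $T$ tends to zero. Therefore $\psi_l$ is within $o(1)$ of a state of the form~\eqref{eq:form}. As $\Delta$ is $2k$-Lipschitz on unit vectors, it suffices to show that $\Delta(c\gamma+d\alpha)\ge\sqrt g\,d$.

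Let $\alpha^{(j)}$ denote $\alpha$ in copy $j$ and $\gamma$ in the other copies, and expand
\[
 (c\gamma+d\alpha)^{\ot k}=c^k\gamma^{\ot k}+c^{k-1}d\,A+R,\qquad A=\sum_{j=1}^k\alpha^{(j)}.
\]
The remainder $R$ collects the mutually orthogonal terms with at least two factors $\alpha$. A union bound over pairs of copies gives $\|R\|^2\le\binom k2d^4\le k^2d^4/2$.

Write $\alpha_m=h_m(\mathbf a^\dagger)\gamma$, where $h_m$ is a homogeneous polynomial of degree $m$ in the creation operators. Conjugation by $U_o$ sends the vector $\mathbf a_j^\dagger$ of creation operators of copy $j$ to $\sum_io_{ij}\mathbf a_i^\dagger$. So $U_o\alpha_m^{(j)}=h_m(\sum_io_{ij}\mathbf a_i^\dagger)\gamma^{\ot k}$, and the part of this vector with all particles in copy $i$ is $(o_{ij})^m\alpha_m^{(i)}$. Consequently
\[
 \ip A{U_oA}=\sum_{m\in M}\|\alpha_m\|^2\sum_{i,j}(o_{ij})^m\le k-g .
\]
Since $\|A\|^2=k$, this gives $\|U_oA-A\|\ge\sqrt{2g}$. Finally, $d\le r$ implies $kd\le\sqrt g/4$ and $c^{2(k-1)}\ge1-kd^2\ge15/16$. By the triangle inequality,
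\[
 \Delta(c\gamma+d\alpha)\ \ge\ c^{k-1}d\sqrt{2g}-\sqrt2\,kd^2\ \ge\ \frac{\sqrt{15}-1}4\sqrt{2g}\,d\ \ge\ \sqrt g\,d. \qedhere
\]
\end{proof}

\subsection{A path to the vacuum}

For a unit vector $\Phi\in\cH_n\ot\cH_n$ with Schmidt decomposition $\Phi=\sum_is_i\,u_i\ot v_i$, define the unit vector
\[
 \Phi^\sharp=\sum_is_i\,u_i\ot\bar u_i,
\]
where the bar is complex conjugation of wavefunctions. This is the canonical purification of the reduced state $\rho$ on the first factor. It is the integral kernel of $\sqrt\rho$, so it does not depend on the choice of decomposition.

\begin{lemma}[Araki--Yamagami~\cite{AY}]\label{lem:AY}
Any two unit vectors $\Phi,\Theta\in\cH_n\ot\cH_n$ satisfy $\|\Phi^\sharp-\Theta^\sharp\|\le\sqrt2\,\|\Phi-\Theta\|$.
\end{lemma}

\begin{proof}
Let $\Theta=\sum_js'_j\,u'_j\ot v'_j$ be a Schmidt decomposition. By Cauchy--Schwarz,
\[
 |\ip\Phi\Theta|^2=\Big|\sum_{i,j}s_is'_j\ip{u_i}{u'_j}\ip{v_i}{v'_j}\Big|^2
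 \le\Big(\sum_{i,j}s_is'_j|\ip{u_i}{u'_j}|^2\Big)\Big(\sum_{i,j}s_is'_j|\ip{v_i}{v'_j}|^2\Big).
\]
The first factor equals $\ip{\Phi^\sharp}{\Theta^\sharp}$. The second is likewise an inner product of two unit vectors, so it is at most $1$. Thus $\ip{\Phi^\sharp}{\Theta^\sharp}\ge|\ip\Phi\Theta|^2\ge2\operatorname{Re}\ip\Phi\Theta-1$, which rearranges to the claim.
\end{proof}

\begin{mdframed}
\begin{thm}\label{thm:stability}
Every pure state $\psi\in\cH_n$ satisfies $\displaystyle\Delta(\psi)\ge\frac g{6k}\,d(\psi)$.
\end{thm}
\end{mdframed}

\begin{proof}
Since $d\le1$, we may assume that $\Delta(\psi)<g/(6k)$.

\smallskip\noindent
\textbf{Step one: the path.} For $t\in[0,\pi/2]$, define the $2n$-mode states
\[
 \Phi_t(x,y)=\psi(x\cos t+y\sin t)\,\gamma(-x\sin t+y\cos t),\qquad \Psi_t=\Phi_t^\sharp .
\]
The path $\Phi_t$ is continuous in $L^2$, hence so is $\Psi_t$ by Lemma~\ref{lem:AY}. From $\Phi_0=\psi\ot\gamma$ and $\Phi_{\pi/2}=\gamma\ot\psi$ we read off
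\[
 \Psi_0=\psi\ot\bar\psi,\qquad \Psi_{\pi/2}=\gamma\ot\gamma .
\]
Regroup $k$ copies of the $2n$-mode space as $\cH_n^{\ot k}\ot\cH_n^{\ot k}$, where $o$ acts as $U_o\ot U_o$. As $\Phi_t$ arises from $\psi\ot\gamma$ by a linear substitution, (G1) gives $\Delta(\Phi_t)=\Delta(\psi\ot\gamma)=\Delta(\psi)$. Moreover,
\[
 (\Phi_t^{\ot k})^\sharp=\Psi_t^{\ot k},\qquad \big((U_o\ot U_o)\Phi_t^{\ot k}\big)^\sharp=(U_o\ot U_o)\Psi_t^{\ot k}.
\]
Both identities can be read off from the Schmidt decomposition, the second because $U_o$ commutes with complex conjugation. Lemma~\ref{lem:AY}, with $nk$ in place of $n$, now yields
\begin{equation}\label{eq:path}
 \Delta(\Psi_t)\le\sqrt2\,\Delta(\psi)<\frac g{4k}=\sqrt g\,r\qquad\text{for all }t.
\end{equation}

\smallskip\noindent
\textbf{Step two: continuity.} By~\eqref{eq:path} and Lemma~\ref{lem:local} on $2n$ modes, the continuous function $t\mapsto d(\Psi_t)$ never takes the value $r$. It vanishes at $t=\pi/2$, so $d(\Psi_0)<r$. Lemma~\ref{lem:local} therefore applies to $\Psi_0$, and
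\begin{equation}\label{eq:doubled}
 d(\psi\ot\bar\psi)\le\Delta(\Psi_0)/\sqrt g\le\sqrt{2/g}\;\Delta(\psi).
\end{equation}

\smallskip\noindent
\textbf{Step three: back to $n$ modes.} Let $\Gamma\in\cP$ be a $2n$-mode state, and let $\sigma$ be its reduced state on the first $n$ modes. By (G2), $\sigma$ has a leading eigenvector $\phi\in\cP$. Its other eigenvalues are at most $\frac12$, so
\[
 |\ip\Gamma{\psi\ot\bar\psi}|^2\le\langle\psi|\sigma|\psi\rangle\le\tfrac12+\tfrac12|\ip\phi\psi|^2\le1-\tfrac12d(\psi)^2 .
\]
Hence $d(\psi)\le\sqrt2\,d(\psi\ot\bar\psi)$. Together with~\eqref{eq:doubled} and $g\le k$, this gives $d(\psi)\le2\Delta(\psi)/\sqrt g\le6k\Delta(\psi)/g$.
\end{proof}

\subsection{Analysis of the tests}

\begin{mdframed}
\begin{thm}\label{thm:testing}
For every rotation test, every $n$ and every pure state $\psi\in\cH_n$,
\begin{equation}\label{eq:rej}
 \tfrac1{2000}\,d_\cP(\psi)^2\le\prej(\psi)\le3\,d_\cP(\psi)^2 .
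\end{equation}
In particular, $\lceil2000\,\eps^{-2}\log\frac1\delta\rceil$ rounds give an $\eps$-test that never rejects a state in $\cP$. More generally, let $C=1/6000$ and suppose that $\eta=C\eps_B^2-\eps_A^2$ is positive. Then Problem~\ref{prob} can be solved with
\begin{equation}\label{eq:N}
 N=\Big\lceil4\Big(\frac1\eta+\frac{\eps_A^2}{\eta^2}\Big)\log\frac1\delta\Big\rceil
\end{equation}
rounds.
\end{thm}
\end{mdframed}

\begin{proof}
Take $o=o_k$ from~\eqref{eq:matrices}. The Hadamard test has $\prej=\Delta^2/4$. For the other tests, the accepting projector $P$ satisfies $U_o-I=(U_o-I)(I-P)$, so $\prej\ge\Delta^2/4$. Theorem~\ref{thm:stability} thus gives $\prej\ge(g/12k)^2d_\cP^2$.

The matrix $o_2$ is not stochastic, and the sum in~\eqref{eq:gap} is $(3+(-1)^m)2^{-m/2}$. On $M$ this is largest at $m=1$, so $g=2-\sqrt2$. The matrix $o_3$ is stochastic, and the sum is $6(2/3)^m+3(-1/3)^m$. On $M$ this is largest at $m=3$, so $g=4/3$. In both cases $(g/12k)^2\ge1/2000$, which proves the lower bound in~\eqref{eq:rej}.

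By (G1), each $\phi\in\cP$ is accepted with certainty. The rejecting measurement operator is therefore at most $I-|\phi\rangle\langle\phi|^{\ot k}$, and
\[
 \prej(\psi)\le1-|\ip\phi\psi|^{2k}\le k\big(1-|\ip\phi\psi|^2\big).
\]
This proves the upper bound.

For the $\eps$-test, reject if any round rejects. Under $H_B$, all $N$ rounds accept with probability at most $e^{-N\eps^2/2000}$.

For the tolerant test, \eqref{eq:rej} gives $\prej\le a=3\eps_A^2$ under $H_A$ and $\prej\ge b=a+3\eta$ under $H_B$. Reject if the fraction of rejecting rounds exceeds $a+u$, where $u=3\eta/2\le b/2$. The error probability is largest when $\prej$ equals $a$ or $b$, and then one round has variance at most $b$. By Bernstein's inequality, the error probability is at most
\[
 \exp\Big(-\frac{Nu^2}{2(b+u/3)}\Big)\le\exp\Big(-\frac{Nu^2}{3b}\Big)=\exp\Big(-\frac{N\eta^2}{4(\eta+\eps_A^2)}\Big)\le\delta. \qedhere
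\]
\end{proof}

Theorem~\ref{thm:testing} contains the main theorem of Ref.~\cite{GWM}, which appears there as Theorem~3 and, in tolerant form, as Theorem~27. The tolerant form assumes that $\eta'=C\min\{\eps_B^2,(nE)^{-4}\}-\eps_A$ is positive. Since $\eta\ge\eta'$, the number of rounds in~\eqref{eq:N} is $\bigO((\eta')^{-2}\log\frac1\delta)$, and it is $\bigO((\eta')^{-1}\log\frac1\delta)$ when $\eps_A=\bigO(\eta')$. These are the two bounds stated there, obtained here without the energy and parity assumptions. The lower bound in~\eqref{eq:rej} also gives Conjecture~28 of Ref.~\cite{GWM} for all four tests named in it.

\end{document}
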